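# Action Selection by Sampling in Influence Diagrams: The Optimal Exponent Is a Minimum Cut for One Decision and Undecidable for Two

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to select a near-optimal first decision rule in an influence diagram whose conditional distributions can be sampled one node at a time. The graph is known and fixed, domain sizes are powers of a large number $d$, and the tables are worst-case. We count samples and not running time. For diagrams with one decision, and more generally when no hidden variable is carried across a later decision, the answer is $d^{c}/\epsilon^2$ up to logarithmic factors, where $c$ is computed by minimum cuts. This holds for every sufficiently small error $\epsilon$, even when $d^c$ is far below both the number of possible observations and the size of the tables. We then show that no such formula exists in general. With two decisions and hidden variables, the exponent of $d$ encodes membership in the closed cone of entropy functions. By a theorem of Yashfe, it is therefore undecidable whether sampling can save a fixed power of $d$, at every fixed accuracy, over estimating the whole utility table.

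## Introduction

A decision maker with a large probabilistic model often cannot compute expected utilities but can simulate the model. The cost of acting well is then measured in samples. Ortiz & Kaelbling (2000) studied this cost for *influence diagrams (IDs)*. They gave bounds for one decision, treating each observation and action separately. They argued that comparing actions should be cheaper than estimating their values, and they pointed to problems with several decisions as an application.

Two questions remain. How many samples does the *best* method need on a given diagram? Can we tell by looking at the diagram? In this paper we address both for methods that may sample any row of any table, with domain sizes that are powers of $d$.

The first answer is positive. We call a diagram *forward* if no hidden variable is carried across a decision other than the first. This includes every single-decision ID and every finite-horizon factored Markov decision process (MDP) with separate tables at each step. For a fixed forward diagram in which the first decision can affect the utility, selecting an $\epsilon$-optimal first rule takes $d^{c}/\epsilon^2$ samples, up to logarithmic factors, for large $d$ and small $\epsilon$ (Theorems 1 and 2). The integer $c$ is computed by minimum cuts. The optimal method does not learn the tables. It shares samples among all observations and actions according to a linear code derived from the graph.

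The second answer, our main result, is negative. There is a family of diagrams with two decisions and one utility node on which no algorithm can decide whether the optimal exponent of $d$ equals that of the utility table (Theorem 3). Here the exponent is a supremum over fixed accuracies. We prove a reduction from recognizing limits of entropy functions, a problem that Yashfe (2025) showed to be undecidable. Hence no cut, linear program or other terminating exact calculation gives the exponent for all IDs.

## Notation

We write $\mathrm{Pa}(v)$ for the parents of a node and $\mathrm{Fa}(v)=\mathrm{Pa}(v)\cup\{v\}$ for its family. Directed paths may have length zero, so each node is its own ancestor. Entropy and mutual information are $H$ and $I$. Constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, may depend on the graph and its weights but never on the tables.

## Definitions

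**Structural model** A diagram $G$ is a directed acyclic graph with $n$ nodes, each a chance, decision or utility node. The decisions $D_1,\dots,D_T$ have no parents, and utility nodes have no children. We assume that $D_1$ is an ancestor of some utility node.

In place of informational arcs, we are given disjoint sets $O_1,\dots,O_T$ of chance nodes. The set $O_j$ is revealed just before $D_j$ and contains no descendant of $D_j,\dots,D_T$. Nothing is forgotten. We write $O=O_1$ and
$$\mathcal H_j=O_1\cup\dots\cup O_j\cup\{D_1,\dots,D_j\}.$$

Each chance or decision node $u$ has an integer *weight* $\alpha_u\ge1$ and takes $d^{\alpha_u}$ values. Utility nodes have weight $0$. The total weight of a set $C$ is $\alpha(C)$.

**Probability and utility model** Each chance or utility node has a table. The table has one *row* for each assignment to the parents, and a row is a distribution over the node's values. Utility nodes take values in $\{0,1\}$, and the total utility is their average. A utility in $[0,1]$ can be replaced by a coin with the same mean.

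**Sampling model** A method knows $G$ and $d$ but not the tables. One *sample* is an independent draw from one row, which may be chosen adaptively.

A *response function* for a node consists of one independent draw from each of its rows. We can generate the model by applying independent response functions in topological order. A method can reveal a response function lazily, paying one sample for each row it uses.

**Value of a rule** A *rule* $\pi$ maps each assignment $o$ of $O$ to an action of $D_1$. Its value $V(\pi)$ is the largest expected utility of a strategy that begins with $\pi$. Let $V^*=\max_\pi V(\pi)$. When $T=1$, a rule is a complete strategy.

Let $N(G,d,\epsilon)$ be the smallest sample budget with which some method, for all tables, returns a rule with $V(\pi)\ge V^*-\epsilon$ with probability at least $2/3$. The *exponent* of the diagram is
$$\sigma(G)=\sup_{\epsilon>0}\ \limsup_{d\to\infty}\frac{\log N(G,d,\epsilon)}{\log d}.$$

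**Requisite nodes** Join each decision to the utility nodes that descend from it. Let $\mathcal U$ be the set of utility nodes in the component of $D_1$ in this bipartite graph. The *requisite set* $R$ is the smallest set containing $\mathcal U$ such that:

1. every chance parent of a member is a member, unless it lies in $O$;
2. if $u\in R\setminus O$, then every child of $u$ that is an ancestor of $O$ is a member.

This is a version of the relevance analysis of Shachter (1998).

**The cut** Let $\Sigma=O\cup\{D_1,\dots,D_T\}$. A *trek* for $v$ is a pair of directed paths from a common *top* node, the first ending in $\mathrm{Fa}(v)$ and the second in $\Sigma$. A pair of sets $(C_1,C_2)$ is a *separator* if, in every trek, the first path meets $C_1$ or the second meets $C_2$. Define
$$c(v)=\min_{(C_1,C_2)}\big(\alpha(C_1)+\alpha(C_2)\big),\qquad c(G)=\max_{v\in R}c(v).$$
Note that observations made after the first decision do not belong to $\Sigma$.

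**Forward diagrams** The diagram is *forward* if its chance and utility nodes can be partitioned into *stages* $S_1,\dots,S_T$ such that:

- $O_1\subseteq S_1$, and $O_{j+1}\subseteq S_j$ for $j<T$;
- every parent of a node of $S_j$ lies in $S_j\cup\mathcal H_j$.

A stage may contain any network of hidden variables. When $T=1$, the condition always holds.

## Cuts and Entropies: Results

We use three known results. The *split graph* replaces each node $u$ by $\alpha_u$ copies and each arc by all arcs between the corresponding copies. A minimal cut in the split graph takes all copies of a node or none. Menger's theorem, applied as in Sullivant, Talaska, & Draisma (2010), gives the first result.

**Lemma 1** *The number $c(v)$ can be computed by maximum flow. The split graph has $c(v)$ treks for $v$ whose first paths are pairwise disjoint and whose second paths are pairwise disjoint.*

The second is the representability of gammoids (Mason, 1972; Lindström, 1973), applied to the split graph.

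**Lemma 2** *Fix a weighted directed acyclic graph and a set of target nodes. Let $r(J)$ be the least weight of a set meeting every directed path from $J$ to the targets. For every sufficiently large prime $q$, there are a finite vector space $\mathcal T$ over $\mathbb F_q$ and linear maps $L_u:\mathcal T\to\mathbb F_q^{\alpha_u}$ such that $(L_u)_{u\in J}$ has rank $r(J)$ for every $J$.*

A function $h$ on the subsets of a finite set is *almost entropic* if it is a limit of functions $A\mapsto H((Z_j)_{j\in A})$, where the $Z_j$ are finite random variables. Every such function is a *polymatroid*: it is monotone, submodular and zero on the empty set.

**Lemma 3** *(a) The almost entropic functions on a given set form a closed convex cone (Zhang & Yeung, 1997). (b) No algorithm decides whether a given integer-valued function on the subsets of a given finite set is almost entropic (Yashfe, 2025).*

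## Coded Sampling Method

In this section $G$ is forward and $d$ is large.

### Values

For $j\ge2$, stage $j$ is generated from $\mathcal H_j$ and from response functions that are independent of the past. Hence backward induction applies. No decision is an ancestor of both a utility in $\mathcal U$ and one outside it. By induction, the value function is a sum of two terms, one for each group of utilities, and each term depends only on ancestors of its group. The term for the utilities outside $\mathcal U$ is unaffected by $D_1$, so we drop it.

Let $u_j$ be the contribution of $\mathcal U\cap S_j$ to the total utility. With $V_{T+1}=0$, we have
$$V_j(h)=\max_a E[\,u_j+V_{j+1}\mid h,\ D_j=a\,]\qquad(j\ge2),$$
where $h$ is the history before $D_j$. Only the nodes of $R_j=R\cap S_j$ need to be generated.

For the first stage, let $O^+=O\cap R$ and $O^-=O\setminus R$. A *run* from $(o,a)$ generates $R_1$ while holding $O^-$ at $o^-$ and $D_1$ at $a$. The run *matches* if it generates $O^+=o^+$. Let $p(o)$ be the probability of a match, and put
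$$Q(o,a)=E[\,1\{\text{match}\}\,(u_1+V_2)\,].$$

Let $\phi(o)$ be the probability that the nodes of $O^-$ output $o^-$ when every node reads its parents in $O$ from $o$. By condition 2 in the definition of $R$, this event involves only response functions of nodes outside $R$. Therefore
$$P(O=o)=\phi(o)p(o),\qquad V(\pi)=\text{constant}+\sum_o\phi(o)\,Q(o,\pi(o)).\tag{1}$$
The method never needs to know $\phi$.

### Scenarios

Choose a prime $q\in[d,2d]$. Apply Lemma 2 to the graph induced on $R_1$, with targets $O^+$.

A *scenario* for stage 1 has an independent response function for each node $u\in R_1$ and each *label* in $\mathbb F_q^{\alpha_u}$. For each $t\in\mathcal T$, *run $t$* uses at node $u$ the function labeled $L_ut$. A scenario for a stage $j\ge2$ has a single response function for each node of $R_j$.

The next two lemmas show that the runs overlap enough to be cheap and differ enough to be informative.

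**Lemma 4** *Fix one scenario for each of the stages $1,\dots,j$. As $t$, $o^-$ and all the actions vary, a node $v\in R_j$ is evaluated at no more than $q^{c(v)}$ pairs of a row and a label.*

**Proof.** Let $(C_1,C_2)$ be a minimum separator. Let $A$ be the set of nodes with a directed path to $\mathrm{Fa}(v)$ that avoids $C_1$. Both $\mathrm{Fa}(v)$ and the parents of $A$ lie in $A\cup C_1$. Every directed path from $A$ to $\Sigma$ meets $C_2$.

By induction in topological order, the row and label of $v$ are determined by three things.

- The values on $C_1$, with the label of $v$ replacing its value if $v\in C_1$. There are at most $q^{\alpha(C_1)}$ possibilities.
- The values of the decisions and the nodes of $O^-$ that lie in $A$. These nodes belong to $\Sigma$, and hence to $C_2\setminus R_1$.
- The labels on $A\cap R_1$. There are $q^{r(A\cap R_1)}\le q^{\alpha(C_2\cap R_1)}$ possibilities.

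Multiplying the three counts proves the lemma. ∎

For a function $g$ of a run, a scenario for stage 1 gives the estimate
$$X_g(o,a)=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}1\{\text{run }t\text{ matches}\}\,g(\text{run }t).$$
It is unbiased for $E[1\{\text{match}\}\,g]$.

**Lemma 5** *There is a function $\beta\ge0$ with $\sum_o\phi(o)\beta(o)\le2^n$ such that $E[X_g(o,a)^2]\le\|g\|_\infty^2\,p(o)\beta(o)$ for all $g$, $o$ and $a$.*

**Proof.** For $J\subseteq R_1$, choose a set $C_J$ of chance nodes of $R_1$, of weight $r(J)$, that cuts $J$ from $O^+$ within $R_1$. Let $\beta_J(o)$ be the sum, over assignments $x$ to $C_J$, of the probability of a match when $C_J$ is held at $x$. The factorization in (1) also holds in the model with $C_J$ held at $x$. Summing it over $o$ and $x$ gives
$$\sum_o\phi(o)\beta_J(o)=d^{r(J)}.$$

Suppose the labels of runs $t$ and $t'$ agree exactly on $J$. If run $t'$ matches, then it also matches when $C_J$ is held at some $x$, namely the values it took. For fixed $x$, the latter event involves only the response functions of run $t'$ outside $J$. These are independent of run $t$. So both runs match with probability at most $p(o)\beta_J(o)$.

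The fraction of pairs $(t,t')$ whose labels agree on $J$ is $q^{-r(J)}$. Since $q\ge d$, the function $\beta=\sum_Jq^{-r(J)}\beta_J$ has both properties. ∎

### The method

Algorithm 1 combines these scenarios with multilevel Monte Carlo (Giles, 2008). Let $\lambda=\log_2(d/\epsilon)$ and $l^*=\lceil\log_2(2/\epsilon)\rceil$. Let $\Lambda=\lceil C\lambda^3\rceil$ for a sufficiently large constant $C$.

**Algorithm 1** Coded Sampling Method

1. Set $f_{T+1,l}=0$ for all $l$. Apply steps 2–4 for $j=T,\dots,2$ with $0\le l\le l^*+j-1$, and then for $j=1$ with $l=l^*$.
2. Define $g_{j,0}=u_j+f_{j+1,0}$ and $g_{j,i}=f_{j+1,i}-f_{j+1,i-1}$ for $i\ge1$. For each $i=0,\dots,l+1$, reserve $\Lambda4^{l+1-i}$ new scenarios for stage $j$.
3. If $j\ge2$, define $f_{j,l}(h)=\max_a\sum_i\bar g_{j,i}(h,a)$, where $\bar g_{j,i}$ averages $g_{j,i}$ over its reserved scenarios.
4. If $j=1$, define $\hat Q(o,a)$ as the sum over $i$ of a median-of-means estimate, with $\Theta(\lambda)$ groups, formed from the values $X_{g_{1,i}}(o,a)$ of the reserved scenarios.
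5. Output $\hat\pi(o)=\arg\max_a\hat Q(o,a)$. Evaluate all functions lazily, and store every sample for reuse.

**Theorem 1** *If $G$ is forward, then for all sufficiently large $d$ and all $\epsilon\in(0,1/2)$,*
$$N(G,d,\epsilon)=O\!\left(\frac{d^{c(G)}}{\epsilon^2}\,\log^{4T}\frac d\epsilon\right).$$

**Proof.** The algorithm defines $2^{O(\lambda)}$ estimates. We choose the constants so that all the deviation bounds below hold together with probability at least $2/3$.

We first show by backward induction that $\|f_{j,l}-V_j\|_\infty\le2^{-l}$ for $j\ge2$. Condition on the scenarios of the later stages, so that $|g_{j,i}|\le3\cdot2^{-i}$. By Hoeffding's inequality, each average has error $O(2^{-l}\sqrt{\lambda/\Lambda})$. The $l+2=O(\lambda)$ errors add to at most $2^{-l-1}$. The functions $g_{j,i}$ sum to $u_j+f_{j+1,l+1}$, which is within $2^{-l-1}$ of $u_j+V_{j+1}$. This proves the claim.

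At stage 1, Lemma 5 bounds the error of each median-of-means estimate by
$$O\!\left(2^{-l^*}\sqrt{p(o)\beta(o)\,\lambda/\Lambda}\right).$$
The bias is at most $2^{-l^*-1}p(o)$. By (1) and the Cauchy–Schwarz inequality, $\sum_o\phi(o)\sqrt{p(o)\beta(o)}\le2^{n/2}$. Hence
$$\sum_o\phi(o)\max_a|\hat Q(o,a)-Q(o,a)|\le2^{-l^*}\le\epsilon/2,$$
and $\hat\pi$ is $\epsilon$-optimal.

To count samples, let $n_{j,l}$ be the number of chains of scenarios, one for each successive stage starting at $j$, that are used at level $l$. With $n_{T+1,l}=n_{j,-1}=0$,
$$n_{j,l}\le\sum_{i=0}^{l+1}\Lambda4^{l+1-i}\,(1+n_{j+1,i}+n_{j+1,i-1}).$$
So $n_{j,l}=O(4^l\lambda^{4(T-j+1)})$. By Lemma 4, each chain costs at most $n(2d)^{c(G)}$ samples, for all observations and actions together. ∎

## Lower Bound

**Theorem 2** *For every diagram $G$, there are $d_0$ and $\epsilon_0>0$ such that $N(G,d,\epsilon)=\Omega(d^{c(G)}/\epsilon^2)$ for all $d\ge d_0$ and $\epsilon\le\epsilon_0$. In particular, $\sigma(G)=c(G)$ if $G$ is forward.*

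**Proof.** Fix $v\in R$ with $c(v)=c(G)=c$. We build tables in which only that of $v$ is unknown. Each node $u$ carries $\alpha_u$ strings of $\log_2d-O(1)$ bits, one for each of its copies, and a constant number of separate signal bits.

*An index.* Take the $c$ treks of Lemma 1. Each top carries a *source* string, which is uniform at a chance node and freely chosen at a decision. A top lies on no other trek.

Assign to the other copies on the treks, in topological order, exclusive-ors of sources. We maintain that the last assigned copies on the $c$ first paths form a basis of the $c$-dimensional space of such combinations, and likewise on the second paths. A copy on only one path repeats its predecessor. A copy on two paths, with predecessors $x$ and $x'$, must avoid two hyperplanes. The first misses $x$ and the second misses $x'$, so one of $x$, $x'$ and $x\oplus x'$ avoids both. This is the multicast construction of Jaggi et al. (2005).

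Call the tuple of chance sources the *context* $w\in[M]$, and the tuple of decision sources the *arm* $a\in[K]$. Then $MK=\Omega(d^c)$. The strings on $\mathrm{Fa}(v)$ determine $(w,a)$. The strings on $O$ determine $w$, because no decision is an ancestor of $O$.

*A hidden bit.* Independently for each context $w$, choose a uniform special arm $a(w)$ and a uniform bit $\theta(w)$. Node $v$ draws a bit $B$. At the special arm, $B=\theta(w)$ with probability $1/2+\gamma$. At other arms, $B$ is fair.

By induction on the definition of $R$, there are nodes $z_1,\dots,z_{k-1}\in O$ and $z_k\in\mathcal U$ with the following properties. There is a directed path from $v$ to $z_1$. For each $i<k$, some chance node outside $O$ has directed paths to both $z_i$ and $z_{i+1}$. None of these paths meets $O$ before its last node.

Send $B_0=B$ to $z_1$. Let the common ancestor of $z_i$ and $z_{i+1}$ send them a new fair bit $B_i$. For $i<k$, node $z_i$ displays only $B_{i-1}\oplus B_i$. The displays are uniform and independent of $(w,B)$. Node $z_k$ receives $B\oplus\psi$, where $\psi$ is the exclusive-or of the displays.

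*A guess.* Take a simple path from $D_1$ to $z_k$ in the bipartite graph defining $\mathcal U$, and suppose it has $r$ utility nodes. Each decision on it sends a guess bit, along directed paths, to its neighbors on it. Each intermediate utility pays 1 if its two guesses agree. The utility $z_k$ pays 1 if its guess equals $B\oplus\psi$. All other utilities are 0.

Let $e$ be the guess of $D_1$. The sum of the utilities is at most $r-1+1\{e\oplus\psi=B\}$, with equality if all guesses agree. Given $O$, the optimal expected sum is $r-1/2+\gamma$. If $e\oplus\psi\ne\theta(w)$, the expected sum is at most $r-1/2$.

Set $\gamma=10n\epsilon\le1/4$. An $\epsilon$-optimal rule then has $e\oplus\psi\ne\theta(w)$ with probability at most $0.1$. By evaluating the returned rule on simulated displays, we obtain estimates of the bits $\theta(w)$ whose expected fraction of errors is at most $\frac23(0.1)+\frac13=0.4$.

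*Counting.* A sample reveals at most one draw of $B$ at one pair $(w,a)$. Suppose the budget is $N$. Fix $w$, and stop the method before it uses more than $N_0=100N/M$ samples in context $w$.

Compare with the model in which all arms of $w$ are fair, where the error probability is $1/2$. Averaged over $a(w)$, the Kullback–Leibler divergence of that model from the true one is at most $4\gamma^2N_0/K$. By Pinsker's inequality, the stopped method errs with probability at least $1/2-\gamma\sqrt{2N_0/K}$.

In any execution, at most $M/100$ contexts receive more than $N_0$ samples. Hence $0.4\ge0.49-\gamma\sqrt{2N_0/K}$, which gives $N=\Omega(MK/\epsilon^2)$. ∎

Likelihood weighting also reads table entries exactly. This ability does not lower the power of $d$. An entry still concerns one pair $(w,a)$, and finding the special arm in a constant fraction of the contexts takes $\Omega(MK)$ queries.

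## Two Decisions with Hidden Variables

We now let hidden variables cross the second decision.

**Theorem 3** *From an integer polymatroid $h$ that is positive on singletons, one can compute a diagram $G$ with two decisions, one utility node $U$ and $O_1=\emptyset$ that has the following property. With $\rho=\alpha(\mathrm{Pa}(U))$,*
$$\sigma(G)=\rho\ \text{ if }h\text{ is almost entropic},\qquad\sigma(G)<\rho\ \text{ otherwise}.$$
*Consequently, no algorithm decides whether $\sigma(G)=\rho$ for such diagrams.*

The last sentence follows from Lemma 3(b), since we can check the polymatroid axioms and delete elements of rank zero. To prove the rest, we first turn $h$ into a communication network. We then place the network inside a diagram in which the first actions can share samples unless the network delivers its messages.

### From entropies to networks

A *network* is a directed acyclic graph with positive integer weights and a list of *demands*. Its roots $s_1,\dots,s_k$ are the *sources*, with weights $\kappa_i$ and total weight $\kappa$. A demand is a pair $(Y,s_i)$, where $Y$ is a set of nodes.

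The network is *solvable* if, for every $\eta>0$ and infinitely many $d$, it has a code with these properties:

- source $s_i$ ranges over a cyclic group $\Gamma_i$ with $d^{(1-\eta)\kappa_i}\le|\Gamma_i|\le d^{\kappa_i}$;
- every other node $u$ is a function of its parents with at most $d^{\alpha_u}$ values;
- in each demand, $Y$ determines $s_i$.

The network is *feasible* if some almost entropic function $g$ on its sets of nodes satisfies
$$g(u)\le\alpha_u,\qquad g(s_1,\dots,s_k)=\kappa,\qquad g(u\mid\mathrm{Pa}(u))=0,\qquad g(s_i\mid Y)=0.\tag{2}$$
The third condition is for non-sources and the fourth is for demands. Here $g(X\mid X')=g(X,X')-g(X')$, and we say that $X'$ *determines* $X$ if this is zero. By (2) and submodularity, $g(t,X)=\alpha_t+g(X)$ whenever $t$ is a source and $X$ contains no descendant of $t$.

**Lemma 6** *From $h$ one can compute a network with exactly one demand per source that is solvable if $h$ is almost entropic, and is not feasible otherwise.*

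**Proof.** The construction adapts those of Chan & Grant (2008) and Dougherty & Zeger (2006). Let $h_0$ be one more than the value of $h$ on the whole ground set. Start with a source $s$ of weight $h_0$.

For each nonempty $A$, add a node $F_A$ of weight $h(A)$. Its parent is $s$ if $A$ is a singleton, and otherwise its parents are $F_j$ for $j\in A$. Add a node $F'_A$ of weight $h_0-h(A)$ with parent $s$. Demand that $\{F_A,F'_A\}$ determine $s$.

For each $A$ and $j\in A$, add a new source $t$ and a new node $e$ with parents $t$ and $F_j$. Both have weight $h(j)$. Demand that $\{e,F_A\}$ determine $t$, and that $\{e,t,F'_j\}$ determine $s$.

*Suppose $g$ satisfies (2).* The first kind of demand forces $g(F_A)=h(A)$. The last kind gives
$$h_0+h(j)=g(s,t)\le g(e,t)+h_0-h(j).$$
So $g(e,t)\ge2h(j)=g(F_j,t,e)$, and $(e,t)$ determines $F_j$. Then $(e,F_A)$ determines both $t$ and $F_j$. Hence
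$$h(j)+g(F_j,F_A)=g(t,F_j,F_A)\le h(j)+g(F_A).$$
Thus $F_A$ and $(F_j)_{j\in A}$ determine each other, and $g((F_j)_{j\in A})=h(A)$. So $h$ is almost entropic.

*Suppose $h$ is almost entropic.* Take variables $Z_j$ with rational probabilities whose entropies in bits are within $\delta$ of $h$. For a large multiple $\nu$ of the denominators, let $\Omega$ be the set of length-$\nu$ sequences with exactly this empirical distribution (Chan & Yeung, 2002). Its projection on the coordinates in $A$ has size $2^{\nu(H(Z_A)+o(1))}$. By symmetry, all fibers of the projection have the same size.

Let $s$ range over $\Omega\times\{0,1\}^\nu$. Let $F_A$ be the projection. Let $F'_A$ consist of the position within the fiber and the $\nu$ extra bits. Identify each range with a cyclic group, and put $e=t+F_j$. All demands are met.

With $d=\lceil2^{\nu(1+3\delta)}\rceil$, all nodes fit in their domains. A source of weight $\kappa_i$ has at least $2^{\nu(\kappa_i-2\delta)}$ values. Since $\delta$ is arbitrary, the network is solvable.

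*One demand per source.* Suppose a source $s$ has two demands $(Y,s)$ and $(Y',s)$. Add a source $t$ and a node $e$ with parents $Y\cup\{t\}$, both of weight $\alpha_s$. Replace the two demands by $(\{e,t\},s)$ and $(Y'\cup\{e\},t)$. A code extends by setting $e=s+t$.

Conversely, let $g$ satisfy (2) for the new network. Then $(Y,t)$ determines $s$, and so does $Y$ alone, because neither $Y$ nor $s$ descends from $t$. Also $(Y',e)$ determines $t$ and $s$, so $\alpha_s+g(s,Y')\le\alpha_s+g(Y')$. Both old demands therefore hold. Repeating this step proves the lemma. ∎

### From networks to diagrams

Take a network with demands $(Y_i,s_i)$ for $i=1,\dots,k$. Make all its nodes hidden chance nodes, and add the nodes of Table 1. There $W$ is the total weight of all nodes other than $D_2$.

| Node | Role | Weight | Parents |
|---|---|---|---|
| $D_1$ | first decision | $2\kappa+1$ | none |
| $m_0$ | hidden | $1$ | $D_1$ |
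| $m_i$ ($1\le i\le k$) | hidden | $\kappa_i$ | $D_1,\ s_i$ |
| $b_i$ ($1\le i\le k$) | in $O_2$ | $\kappa_i$ | $m_i,\ Y_i$ |
| $y$ | in $O_2$ | $\kappa$ | $D_1,\ s_1,\dots,s_k$ |
| $D_2$ | second decision | $W$ | none |
| $U$ | utility | $0$ | $m_0,\dots,m_k,\ b_1,\dots,b_k,\ D_2$ |

Table 1: The nodes added to the network.

Write $s=(s_1,\dots,s_k)$, $m=(m_1,\dots,m_k)$, $\bar m=(m_0,m)$ and $b=(b_1,\dots,b_k)$. A *cell* is a value $z=(\bar m,b)$. There are $d^{2\kappa+1}$ cells, and $\rho=2\kappa+1+W$.

In the rest of this section, constants may also depend on $\epsilon$. Each chance table has at most $d^W$ entries. So $O(d^W\log d)$ samples estimate all chance rows to total variation $\epsilon/n$ with probability $1-o(1)$. Using these estimates changes the value of any strategy by at most $\epsilon$. Taking $O(\log d)$ samples from every row of $U$ as well shows that $\sigma(G)\le\rho$.

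### When samples cannot be shared

**Lemma 7** *If the network is solvable, then $\sigma(G)\ge\rho$.*

**Proof.** Fix $\eta\in(0,1)$ and an integer $\ell\ge3$. Take a code for a large $d$. Put $\Gamma=\prod_i\Gamma_i$ and $q=|\Gamma|$, so that $d^{(1-\eta)\kappa}\le q\le d^\kappa$.

*Partitions.* Choose $q$ independent uniform partitions $\mathcal P_1,\dots,\mathcal P_q$ of $\Gamma$, each with $\lfloor q/\ell\rfloor$ *blocks* of size $\ell$ and a remainder. A fixed set of at most $q^{1-2/\ell}$ elements contains a block of $\mathcal P_j$ with probability at most $q\cdot q^{-2}$. It does so for more than $q/10$ indices $j$ with probability at most $2^qq^{-q/10}$. There are at most $2^q$ sets, so for large $q$ we can fix partitions with this property:

(∗) Every set of at most $q^{1-2/\ell}$ elements contains a block of at most $q/10$ of the partitions.

*Chance tables.* A first action is a triple $(p,x,j)\in[d]\times\Gamma\times[q]$. Any remaining values of $D_1$ duplicate one such triple. The sources are uniform, and the network runs the code.

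Set $m_0=p$ and $m=x+s$. Node $b_i$ recovers $s_i$ from $Y_i$ and outputs $m_i-s_i=x_i$. Node $y$ names the part of $\mathcal P_j$ containing $x+s$.

Call the $q$ cells with $m_0=p$, $b=x$ and $m\in\Gamma$ the *column* $(p,x)$. Given the history before $D_2$, the cell is uniform on one part of $\mathcal P_j$ within this column.

*Utility table.* Give each cell $z$ in a column a bit $e_z$ and an independent uniform action $n_z$ of $D_2$. Set $U(z,a')=e_z1\{a'=n_z\}$. All other cells have utility 0. We use two distributions of the bits.

- *Null:* the bits are independent and fair.
- *Planted:* a triple $(p^*,x^*,j^*)$ is chosen uniformly. In column $(p^*,x^*)$, the bits are conditioned to have an odd sum on every block of $\mathcal P_{j^*}$.

The value of a block is the largest average utility over its cells that one second action attains. In the planted case every planted block contains a 1, so $V^*\ge1/\ell-o(1)$.

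In the null case, the actions $n_z$ in a given block are distinct with probability $1-o(1)$. The expected value of a block is therefore $1/\ell-\Delta+o(1)$, where $\Delta=2^{-\ell}/\ell$. The blocks of a first action are independent. Hoeffding's inequality and a union bound over first actions give $V^*\le1/\ell-\Delta+o(1)$ with probability $1-o(1)$.

*A test.* Take a method with budget $N$ and accuracy $\epsilon=\Delta/4$. Run it, read the whole column of the selected action, and accept if that action's value exceeds $1/\ell-\Delta/2$. This uses at most $N'=N+qd^W$ samples. It accepts with probability at least $2/3$ in the planted case and $o(1)$ in the null case.

Strengthen each sample at $(z,a')$ so that it reports whether $a'=n_z$ and, if so, reveals $e_z$. In that event, say that $z$ is *opened*. At most $2N'/d^W$ cells have half or more of their actions tried. Until then, a sample opens its cell with probability at most $2/d^W$. So the expected number of opened cells is at most $4N'/d^W$.

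Any set of bits that contains no whole planted block is uniform. We can therefore couple the two cases until a whole planted block is opened. In the null case, the execution is independent of $(p^*,x^*,j^*)$. There are $dq$ columns, so Markov's inequality and (∗) bound the probability of opening a planted block by
$$\frac1{10}+\frac{4N'}{d^W\cdot dq\cdot q^{1-2/\ell}}.$$
This must be at least $2/3-o(1)$. Hence $N=\Omega(d^{W+1}q^{2-2/\ell})$, and
$$\sigma(G)\ge W+1+(1-\eta)(2-2/\ell)\kappa.$$
Let $\eta\to0$ and $\ell\to\infty$. ∎

### When samples can be shared

For the converse we must handle all tables, including those that do not resemble a code. Let $P_a$ be the distribution of the chance nodes under first action $a$. Given $\eta$, call an outcome *sharp* if
$$P_a(b)>d^{-\eta}\qquad\text{and}\qquad P_a(\bar m\mid b,y)>d^{-\eta}.$$
Outcomes that are not sharp can be handled by subsampling. The next lemma confines the sharp ones to few cells.

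**Lemma 8** *If the network is not feasible, there is $\eta\in(0,1]$ with the following property. For every $\epsilon>0$, all sufficiently large $d$ and all chance tables, there is a set $Z$ of at most $d^{2\kappa+1-\eta}$ cells such that*
$$P_a(\text{sharp and }z\notin Z)\le\epsilon\qquad\text{for every }a.\tag{3}$$

**Proof.** Suppose not. Then there is a sequence of counterexamples with $\eta\to0$, $d\to\infty$ and $\log(1/\epsilon)/\log d\to0$. We use it to satisfy (2).

*A spread-out distribution.* Maintain a measure $\mu$ on cells, initially zero, and let $Z=\{z:\mu(z)\ge1\}$. In each round, take an action $a$ violating (3). Add to $\mu$ the distribution of $z$ under $P_a$, restricted to the event in (3). Always $\mu(z)\le2$, and $|Z|$ is at most the total mass of $\mu$. We can therefore continue until the total mass reaches $d^{2\kappa+1-\eta}$.

Let $P$ be the following distribution: choose a uniform round $\tau$, and generate the diagram under that round's action, using independent response functions. Let $\tilde P$ be $P$ conditioned on the event used in round $\tau$. This event has probability greater than $\epsilon$. Under $\tilde P$, the distribution of $z$ is proportional to $\mu$.

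Take all entropies under $\tilde P$, in base $d$. Write $\approx$ for equality up to a term that tends to zero along the sequence. The bound on $\mu$ gives $H(z)\approx2\kappa+1$. Together with sharpness, this yields
$$H(m,b)\approx2\kappa,\qquad H(b\mid\tau)\approx0,\qquad H(m\mid\tau,b,y)\approx0.\tag{4}$$

If $X$ and $X'$ are independent given $X''$ under $P$, the chain rule for divergence gives
$$I(X;X'\mid X'')\le\mathrm{KL}(\tilde P\,\|\,P)\le\log_d(1/\epsilon)\approx0.$$
So we may use every conditional independence of the diagram, up to $\approx$.

*The action does not predict $m$.* By (4) and the domain sizes, $H(m\mid b)\approx\kappa$, $I(\tau;b)\approx\kappa$ and $I(\tau;b_i)\approx\kappa_i$. Let $\mathcal N$ denote the values of all network nodes. Then
$$I(\tau;m,b)\le I(\tau;\mathcal N)+I(\tau;m\mid\mathcal N)+I(\tau;b\mid m,\mathcal N).$$
The outer terms are $\approx0$, and the middle term is at most $\kappa$. Thus $I(\tau;m\mid b)\approx0$. It follows that $H(m\mid\tau)\approx\kappa$, and hence $H(m_i\mid\tau)\approx\kappa_i$.

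*The sources supply the entropy of $m$.* By (4), $H(m\mid\tau,y)\approx0$. Since $m$ and $y$ are independent given $(\tau,s)$, we get $H(m\mid\tau,s)\approx0$. Hence $H(s)\approx\kappa$.

Since $m_i$ is independent of $s$ given $(\tau,s_i)$, also $H(m_i\mid\tau,s_i)\approx0$. So $I(m_i;s_i\mid\tau)\approx\kappa_i$, which gives
$$H(s_i\mid\tau,m_i)\approx0.\tag{5}$$

*The demands are met.* We have
$$\kappa_i\approx I(\tau;b_i)\le I(\tau;Y_i)+I(\tau;m_i\mid Y_i)+I(\tau;b_i\mid m_i,Y_i).$$
Again the outer terms are $\approx0$. The middle term is at most $\kappa_i-H(m_i\mid\tau,Y_i)$, so $H(m_i\mid\tau,Y_i)\approx0$. With (5), this gives $H(s_i\mid\tau,Y_i)\approx0$. The network is independent of $\tau$, so $H(s_i\mid Y_i)\approx0$.

Finally, let $\xi$ collect the response functions of the non-source network nodes, and put $g(X)=H(X\mid\xi)$. By Lemma 3(a), $g$ is almost entropic. It satisfies the first and third conditions of (2) exactly. It satisfies the fourth up to $\approx$, and also the second, because $s$ and $\xi$ are independent under $P$. A limit point of these bounded functions satisfies (2), a contradiction. ∎

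**Proof of Theorem 3.** Build $G$ from the network of Lemma 6. If $h$ is almost entropic, Lemma 7 gives $\sigma(G)=\rho$. Otherwise take $\eta$ from Lemma 8 and fix $\epsilon$.

Estimate the chance tables as described above. From now on, $P_a$ and $Z$ refer to the estimated tables. Let $\tilde U$ be a table of estimates of the mean utilities, each made from $O(\log d)$ samples and all accurate to $\epsilon$ with probability $1-o(1)$. We draw only the entries that we use. Up to $2\epsilon$, the value of first action $a$ is $\sum_bP_a(b)F(a,b)$, where
$$F(a,b)=\sum_yP_a(y\mid b)\max_{a'}\sum_{\bar m}P_a(\bar m\mid b,y)\,\tilde U(\bar m,b,a').\tag{6}$$

Let $\delta=d^{-\eta/2}$. *Mark* each value of $b$ and each value of $\bar m$ independently with probability $\delta$. Read $\tilde U(z,\cdot)$ at every cell that lies in $Z$, has a marked $b$, or has a marked $\bar m$. Estimate the terms of the value as follows.

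1. Among the $b$ with $P_a(b)\le d^{-\eta}$, keep the marked ones and divide their terms by $\delta$. For these, $F(a,b)$ is available exactly.
2. For the other $b$, work inside the innermost sum of (6). Among the $\bar m$ with $P_a(\bar m\mid b,y)\le d^{-\eta}$, keep the marked ones and divide their terms by $\delta$.
3. The remaining terms of that sum are sharp. Keep those whose cell lies in $Z$, and drop the rest.

Each subsampled sum in steps 1 and 2 is unbiased, has mean at most 1, and has independent terms in $[0,\delta]$. By Bernstein's inequality, it errs by more than $\epsilon$ with probability at most $2\exp(-\epsilon^2/(3\delta))$. There are polynomially many such sums, so all are accurate with probability $1-o(1)$. By (3), step 3 changes each value by at most $\epsilon$.

All first actions are thus evaluated within $5\epsilon$, and the one with the best estimate is $10\epsilon$-optimal. With probability $1-o(1)$, the method uses $O(d^{\rho-\eta/2}\log d)$ samples, and we stop it if it exceeds this budget. Since $\eta$ does not depend on $\epsilon$, we have $\sigma(G)\le\rho-\eta/2$. ∎

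## Related Work

Ortiz & Kaelbling (2000) take separate samples for each observation and action. Equation (1) uses their idea of leaving action values unnormalized. Kearns, Mansour, & Ng (1999) select actions in large MDPs by sparse sampling.

Sharp bounds with a simulator are known for particular structures, including tabular MDPs (Azar, Munos, & Kappen, 2013) and MDPs with exogenous contexts (Pla et al., 2026). Related results for learning from whole episodes cover causal bandits (Lattimore, Lattimore, & Reid, 2016), factored MDPs (Tian, Qian, & Sra, 2020) and hidden states revealed in hindsight (Lee et al., 2023). Tian, Qian, & Sra stress that lower bounds depend delicately on the graph. Their leading terms dominate once the number of samples exceeds a polynomial in the table sizes, a condition that Theorems 1 and 2 do not need.

Algorithm 1 builds on common random numbers (Ng & Jordan, 2000), orthogonal-array sampling (Owen, 1992), product-form estimators (Kuntz, Crucinio, & Johansen, 2022) and multilevel estimates of nested expectations (Syed & Wang, 2023). What it adds is the choice of the sharing pattern from a representation of the graph's gammoid. The parity construction in Theorem 2 is standard in completeness proofs for the value of information (see van Merwijk, Carey, & Everitt, 2022).

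Planning under partial observability is undecidable at infinite horizon (Madani, Hanks, & Condon, 1999), and learnability can be independent of set theory (Ben-David et al., 2019). Theorem 3 concerns instead the growth of the sample size for finite problems with two decisions. Li (2023) proved that solvability of network coding is undecidable. The nodes $m_i$ and $b_i$ resemble the butterfly construction of Kamath et al. (2018). The new link between coding and sample complexity is in Lemmas 7 and 8.

## Examples

**One decision.** Let $X_0,\dots,X_k$ be hidden roots of weight $w$, with $k\ge3$. For $i=1,\dots,k$, let an observed sensor of weight 1 have parents $X_{i-1}$ and $X_i$. Let the utility depend on $X_k$ and on a decision of weight 1.

There are $d^{k+1}$ pairs of an observation and an action, and each sensor table has $d^{2w}$ rows. However, a sensor's family is separated from $\Sigma$ by that sensor and its two neighbors, and $c(G)=3$. So $d^3/\epsilon^2$ samples are necessary and sufficient up to logarithmic factors, for every fixed $k$ and $w$.

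**Several decisions.** Let each $O_j$ be one independent root, let all chance and decision weights be 1, and let the utility depend on the whole history. Its table has $d^{2T}$ rows, while $\sigma(G)=c(G)=T+1$.

**Failure of the cut formula.** In Table 1, use the network with one source of weight 1 and $Y_1=\{s_1\}$. It is solvable, so $\sigma(G)=W+3$, whereas $c(G)=W+2$.

## Summary and Conclusion

For forward diagrams, including all diagrams with one decision, minimum cuts determine the worst-case number of samples for action selection up to logarithmic factors. Once hidden variables may cross a second decision, the ability to share samples depends on which entropy functions exist, and the exact exponent becomes undecidable.

These results count samples only. Algorithm 1 still enumerates observations and actions, and its constants depend on the graph. Theorem 3 concerns the exact exponent, taken as a supremum over fixed accuracies. We do not know whether the exponent can be approximated to any desired precision, or whether undecidability persists at one fixed accuracy.
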